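\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\huge{Exact Minimax Bias for the Mean in a Total Variation Ball Given a Bound on the Covariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For probability measures on $\Reals^d$ with covariance matrix at most the identity, we study the smallest error with which the mean can be recovered after a contamination of size $\eps$. For total variation contamination, we give its exact value for a range of pairs $(\eps,d)$, and we prove that its supremum over $d$ is $\sqrt{\eps}\,(1+\sqrt{1-\eps})/(1-\eps)$ for all $\eps\le 0.3$. For Huber contamination, it is $\sqrt{\eps/(1-2\eps)}$ for all $\eps<1/2$ and all $d$. One convex program, which does not use the covariance bound, attains the second value for all $\eps<1/2$ and the first for $\eps\le0.241$.
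\end{abstract}

\section{Introduction}
Two probability measures with small variances that are close in total variation (TV) distance must have close means. Nishiyama~\cite{nishiyama} found the exact form of this fact on the real line. If the means of $P$ and $Q$ differ by $a\neq0$ and their variances are $\sigma_P^2$ and $\sigma_Q^2$, then
\begin{align}
\label{two_point}
\TV(P,Q)\ge\frac{a^2}{(\sigma_P+\sigma_Q)^2+a^2},
\end{align}
with equality for a pair on at most three points. This answers a basic question of robust statistics in dimension one. Suppose that we see only a measure $R$ within TV distance $\eps$ of an unknown $P$ whose covariance matrix is at most the identity. The smallest worst-case error in estimating the mean of $P$ is called the minimax bias~\cite{huber,donoho}, and on the line \eqref{two_point} shows that it equals $\sqrt{2\eps/(1-2\eps)}$. In $\Reals^d$, an inequality for two measures controls only the diameter of the set of possible means. The minimax bias is governed by the radius of this set, which depends on up to $d+1$ measures at once.

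In higher dimensions, efficient estimators with error of order $\sqrt\eps$ were given in~\cite{dkklms,scv}. The behavior up to the breakdown point $\eps=1/2$, where the optimal order is $\sqrt{\eps/(1-2\eps)}$, was studied in~\cite{zhu,css}. The closest earlier result is due to Gupta, Hopkins, and Price~\cite{ghp}. They showed that the minimax bias is $(1+O(\eps))\,2\sqrt{d\eps/(d+1)}$, so that passing from diameter to radius by Jung's theorem~\cite{jung} is optimal in the limit $\eps\to0$. In Huber's model, where mass is only added, the optimal constant is also of interest in distributed learning. The lower bound $\sqrt{\eps/(1-2\eps)}$ appears in~\cite{allouah1}, and the rules analyzed in~\cite{allouah1,allouah2} have larger constants. To our knowledge, the exact value for fixed $\eps>0$ and $d\ge2$ has not been found in either model.

In this work, we determine the minimax bias completely in Huber's model. For TV contamination, we determine it in the high-dimensional limit for all $\eps\le3/10$, and in finite dimension in the cases listed in Theorem~\ref{th_1}. In the remaining cases we obtain only bounds. We also give an explicit estimator with exactly optimal bias. The main tool is an inequality for a whole family of measures, which we combine with \eqref{two_point}.

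\section{Main Results}
\subsection{Preliminaries}
The mean and the covariance matrix of a probability measure $P$ on $\Reals^d$ are denoted by $\bm m_P$ and $\Sigma_P$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\TV(P,Q):=\sup_{\mathcal F}|P(\mathcal F)-Q(\mathcal F)|$. Throughout, $0<\eps<1/2$ and
\begin{align}
\alpha:=1-\eps,\qquad \beta:=\sqrt{\eps/\alpha},\qquad \gamma:=1-2\eps,\qquad \omega:=\sqrt{\alpha}. \nonumber
\end{align}

\begin{definition}
The minimax biases under TV contamination and under Huber contamination are
\begin{align}
b_d(\eps)&:=\inf_T\ \sup\bigl\{|T(R)-\bm m_P| \;:\; \Sigma_P\preceq I,\ \TV(P,R)\le\eps\bigr\},\nonumber\\
h_d(\eps)&:=\inf_T\ \sup\bigl\{|T(R)-\bm m_P| \;:\; \Sigma_P\preceq I,\ \alpha P\le R\bigr\}.\nonumber
\end{align}
Here $P$ and $R$ range over probability measures on $\Reals^d$, and $T$ ranges over all maps from such measures to $\Reals^d$. The condition $\alpha P\le R$ means that $R=(1-\eps)P+\eps Q$ for some probability measure $Q$.
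\end{definition}

\begin{definition}
\label{def_T}
Let $R$ have finite support. If $R$ has an atom of mass at least $\alpha$, let $T_\eps(R)$ be that point. Otherwise, let $T_\eps(R):=\bm m_S$, where $S$ is any minimizer of
\begin{align}
\label{objective}
J(S):=\sum_{\bm x}R(\bm x)\log\frac{R(\bm x)}{S(\bm x)}+\eps\log\|\Sigma_S\|
\end{align}
among probability measures with the same support as $R$.
\end{definition}
Appendix~\ref{app_exist} shows that a minimizer exists, and that $J$ is a convex function of the logarithms of the weights.

\subsection{Exact values of the minimax bias}
\begin{theorem}
\label{th_1}
The minimax biases satisfy the following.
\begin{enumerate}[(a)]
\item If $d\ge3$ and $\eps\le\frac1{d+1}$, or if $d=2$ and $\eps\le\frac15$, then
\begin{align}
\label{th_a}
b_d(\eps)=\frac{2}{1-\eps}\sqrt{\frac{d\eps}{d+1}}.
\end{align}
\item Let $\frac1{d+1}<\eps\le\frac15$. Write $(d+1)\eps=\ell+\delta$ with an integer $\ell$ and $\delta\in[0,1)$, and let $\theta:=\frac{d\,\delta(1-\delta)}{\alpha\ell(\ell+1)}$. Then
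\begin{align}
\label{th_b}
\beta\Bigl(1+\sqrt{\frac{d-1}{d\alpha-\eps+\theta}}\Bigr)\le b_d(\eps)\le\beta\Bigl(1+\sqrt{\frac{d-1}{d\alpha-\eps}}\Bigr).
\end{align}
The two sides are equal when $(d+1)\eps$ is an integer, and they differ by $O(d^{-2})$ for fixed $\eps$.
\item If $\eps\le\frac3{10}$, then
\begin{align}
\label{th_c}
\sup_d b_d(\eps)=\lim_{d\to\infty}b_d(\eps)=\sqrt{\frac{\eps}{1-\eps}}+\frac{\sqrt\eps}{1-\eps}.
\end{align}
\item For all $\eps$ and $d$,
\begin{align}
\frac{2\eps}{1-2\eps}\le b_d(\eps)^2<\frac{2\eps}{1-2\eps}+1. \nonumber
\end{align}
\item For all $\eps$ and $d$,
\begin{align}
h_d(\eps)=\sqrt{\frac{\eps}{1-2\eps}}. \nonumber
\end{align}
\end{enumerate}
All lower bounds remain valid when $P$ and $R$ are required to have finite support.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec_th1}.
\end{proof}

\begin{remark}
The theorem is a version of \eqref{two_point} for many measures. For example, let $d\ge2$ and $\Sigma_{P_i}\preceq\sigma^2I$, and let $\rho$ be the radius of the smallest ball containing the means of the $P_i$. Inverting \eqref{th_a}, with the range of $\eps$ given by Lemma~\ref{lem_small}, shows that every $R$ satisfies
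\begin{align}
\max_i\TV(P_i,R)\ge\min\Bigl\{\frac{\sqrt{1+t}-1}{\sqrt{1+t}+1},\ \frac{d-1}{3d-1}\Bigr\},\qquad t:=\frac{(d+1)\rho^2}{d\sigma^2}. \nonumber
\end{align}
This bound is tight when its value lies in the range of Item (a).
\end{remark}

\begin{remark}
The ratio $\sup_d b_d(\eps)/b_1(\eps)$ tends to Jung's constant $\sqrt2$ as $\eps\to0$, and to $1$ as $\eps\to1/2$. In Huber's model the dimension has no effect at all. Some restriction on $\eps$ is necessary in Item (c), since the lower bound in Item (d) contradicts \eqref{th_c} for $\eps\ge0.38$. We do not determine $\sup_d b_d(\eps)$ for $\eps>3/10$.
\end{remark}

We next turn to the estimator $T_\eps$. Let $\eps_0=0.2410\ldots$ be the root of $\eps(3+1/\sqrt{1-\eps})=1$, and define $\bar b(\eps)>0$ by
\begin{align}
\bar b(\eps)^2:=
\begin{dcases}
\beta^2(1+1/\omega)^2, & \eps\le\eps_0,\\
\frac{2\eps}{\gamma}+\frac{2}{1+\sqrt{1+4\gamma/\beta^2}}, & \eps>\eps_0.
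\end{dcases}\nonumber
\end{align}
Note that $\beta(1+1/\omega)$ is the right side of \eqref{th_c}.

\begin{theorem}
\label{th_2}
Let $R$ have finite support, and let $P$ have finite second moments.
\begin{enumerate}[(a)]
\item If $\alpha P\le R$, then $|T_\eps(R)-\bm m_P|\le\sqrt{\eps/(1-2\eps)}\;\|\Sigma_P\|^{1/2}$.
\item If $\TV(P,R)\le\eps$, then $|T_\eps(R)-\bm m_P|\le\bar b(\eps)\,\|\Sigma_P\|^{1/2}$.
\end{enumerate}
The constant in Item (a) is optimal for all $\eps$ and $d$. For $\eps\le\eps_0$, the constant in Item (b) is the smallest one valid in all dimensions. Both statements hold even among estimators that are given a bound on $\|\Sigma_P\|$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec_th2}.
\end{proof}

\begin{remark}
Theorem~\ref{th_2} applies directly to data. Let $R$ be the empirical measure of $N$ points, and let $\eps=f/N$ for an integer $0<f<N/2$. By Item (a), every subset of $N-f$ points, with mean $\bm m$ and covariance matrix $\Sigma$, satisfies
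\begin{align}
|T_\eps(R)-\bm m|^2\le\frac{f}{N-2f}\|\Sigma\|. \nonumber
\end{align}
Thus the optimal coefficient for robust averaging in the sense of~\cite{allouah2} is $f/(N-2f)$. Item (b) applies when $f$ of the $N$ points of a sample have been replaced arbitrarily, with $P$ the empirical measure of the original sample.
\end{remark}

\begin{remark}
The objective \eqref{objective} is a penalized form of Owen's empirical likelihood~\cite{owen}. For $d=1$, its stationarity conditions are the likelihood equations of Student's distribution with $\alpha/\eps$ degrees of freedom; see~\cite{kent}. The idea of analyzing an optimal reweighting by moving it toward the clean measure is taken from~\cite{zhu,cdgs}, where $\|\Sigma_S\|$ is minimized under an upper bound on the weights.
\end{remark}

\section{Proofs of Theorems~\ref{th_1} and~\ref{th_2}}
\subsection{Proofs of Lemmas}
We first separate the part of $P$ that is visible in $R$.

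\begin{lemma}
\label{lem_split}
Let $\Sigma_P\preceq\sigma^2I$ and $\TV(P,R)\le\eps$. There is a probability measure $W$ with $\alpha W\le R$ such that $\bm v:=\bm m_P-\bm m_W$ satisfies
\begin{align}
\label{split}
\Sigma_W\preceq\frac{\sigma^2}{\alpha}I-\frac1\eps\bm v\bm v^T,\qquad |\bm v|\le\beta\sigma.
\end{align}
\end{lemma}
\begin{proof}
The measure $\min(P,R)$ has mass at least $\alpha$. Let $W$ be its normalization. Then $\alpha W\le R$, and $P=\alpha W+\eps Q$ for a probability measure $Q$. Since $\bm v=\eps(\bm m_Q-\bm m_W)$, we have $\Sigma_P=\alpha\Sigma_W+\eps\Sigma_Q+\frac\alpha\eps\bm v\bm v^T$. Both inequalities follow.
\end{proof}

In the next three lemmas we consider finite families with positive weights $w_i$ that sum to one. The symbol $\E$ denotes the average over independent random indices $i,j$ with law $w$. The following lemma is a form of the classical bound on canonical correlations by the $\chi^2$-divergence~\cite{lancaster}.

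\begin{lemma}
\label{lem_trace}
Let $W_i$ be probability measures with finite second moments, with means $\bm n_i$, and with $\alpha W_i\le R$. Let $\Gamma$ be the covariance matrix of $\overline W:=\sum_iw_iW_i$. For any vectors $\bm g_i$ with $\E\bm g_i=0$,
\begin{align}
\label{trace}
\bigl(\E\ip{\bm g_i}{\bm n_i}\bigr)^2\le\beta^2\,\E[\bm g_i^T\Gamma\bm g_i].
\end{align}
\end{lemma}
\begin{proof}
Choose densities $f_i:=\dif W_i/\dif\overline W\ge0$ such that $\E f_i=1$ at every point. Then
\begin{align}
\E\int(f_i-1)^2\dif\overline W=\E\int f_i\,\dif W_i-1\le\frac1\alpha\int\E f_i\,\dif R-1=\beta^2. \nonumber
\end{align}
Let $\bar{\bm n}$ be the mean of $\overline W$. Since $\E\bm g_i=0$,
\begin{align}
\E\ip{\bm g_i}{\bm n_i}=\E\int(f_i-1)\ip{\bm g_i}{\bm x-\bar{\bm n}}\,\dif\overline W. \nonumber
\end{align}
The Cauchy--Schwarz inequality gives \eqref{trace}.
\end{proof}

We call $(P_i,w_i)$ a \emph{centered family of radius $\rho$} if $\Sigma_{P_i}\preceq I$ and $\TV(P_i,R)\le\eps$ for a common $R$, and the means $\bm m_i$ satisfy $\E\bm m_i=0$ and $\E|\bm m_i|^2=\rho^2$. For such a family, let $W_i$ and $\bm v_i$ be given by Lemma~\ref{lem_split} with $\sigma=1$, so that $\bm m_i=\bm n_i+\bm v_i$. Let $M$, $A$, and $V$ be the covariance matrices of $\bm m_i$, $\bm n_i$, and $\bm v_i$ under $w$. From $\Gamma=\E\Sigma_{W_i}+A$ and \eqref{split}, we have
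\begin{align}
\label{Gamma}
\Gamma\preceq\frac1\alpha I-\frac1\eps V+A,\qquad \tr V\le\beta^2.
\end{align}

\begin{lemma}
\label{lem_reduce}
For a centered family of radius $\rho$, there are numbers $r_k,z_k$ $(1\le k\le d)$ such that
\begin{align}
\label{budget}
r_k\ge0,\quad z_k\ge0,\quad\sum_kr_k\le\beta^2,\quad\sum_kz_k\le1,
\end{align}
and
\begin{align}
\alpha\rho^2\le\sum_{k=1}^dF(r_k,z_k),\qquad F(r,z):=\Bigl(\sqrt{\frac{r(1-z)}{1-r}}+\sqrt{\eps z}\Bigr)^2. \nonumber
\end{align}
\end{lemma}
\begin{proof}
Use an orthonormal basis in which $\Gamma$ is diagonal. Let $z_k:=V_{kk}/\beta^2$ and $r_k:=A_{kk}/\Gamma_{kk}$. If $\Gamma_{kk}=0$, then $A_{kk}=0$, and we set $r_k:=0$. Apply \eqref{trace} with $\bm g_i:=\Gamma^+(\bm n_i-\bar{\bm n})$, where $\Gamma^+$ is the pseudoinverse. Both averages in \eqref{trace} equal $\tr(\Gamma^+A)=\sum_kr_k$, and hence $\sum_kr_k\le\beta^2<1$.

By \eqref{Gamma}, we have $\sum_kz_k\le1$ and $A_{kk}\le r_k\bigl((1-z_k)/\alpha+A_{kk}\bigr)$. Therefore
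\begin{align}
\alpha A_{kk}\le\frac{r_k(1-z_k)}{1-r_k},\qquad\alpha V_{kk}=\eps z_k. \nonumber
\end{align}
The result follows from $\rho^2=\sum_kM_{kk}\le\sum_k(\sqrt{A_{kk}}+\sqrt{V_{kk}})^2$.
\end{proof}

For $\eps<1/(d+1)$, Lemma~\ref{lem_reduce} does not suffice, and we also need \eqref{two_point}.

\begin{lemma}
\label{lem_small}
Let $d\ge2$ and $\eps\le\frac{d-1}{3d-1}$. Every centered family of radius $\rho$ satisfies $\rho^2\le\frac{4d\eps}{(d+1)\alpha^2}$.
\end{lemma}
\begin{proof}
Use an orthonormal basis in which $M$ is diagonal, and let
\begin{align}
x_k:=\E[m_{ik}n_{ik}],\quad y_k:=\E[m_{ik}v_{ik}],\quad x:=\sum_kx_k,\quad y:=\sum_ky_k. \nonumber
\end{align}
Then $x+y=\rho^2$. We derive two quadratic inequalities for these numbers.

First, \eqref{trace} with $\bm g_i:=\bm m_i$ and \eqref{Gamma} give
\begin{align}
\alpha x^2\le\beta^2\rho^2-\sum_kM_{kk}V_{kk}+\eps\sum_kM_{kk}A_{kk}. \nonumber
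\end{align}
The numbers $M_{kk}A_{kk}-x_k^2$ and $M_{kk}V_{kk}-y_k^2$ are both equal to the determinant of the covariance matrix of $(n_{ik},v_{ik})$, which is nonnegative. Since $\eps<1$, it follows that
\begin{align}
\label{quad_1}
\alpha x^2-\eps\sum_kx_k^2+\sum_ky_k^2\le\beta^2\rho^2.
\end{align}

Second, $\alpha W_i$ and $\alpha W_j$ are both dominated by $R$, so their minimum has mass at least $2\alpha-1$. Thus $\TV(W_i,W_j)\le\beta^2$. We apply \eqref{two_point} to the images of $W_i$ and $W_j$ under $\bm x\mapsto\ip{\bm t}{\bm x}$. Using $\beta^2/(1-\beta^2)=\eps/\gamma$ and then \eqref{split}, we obtain
\begin{align}
\gamma\ip{\bm t}{\bm n_i-\bm n_j}^2\le2\eps\,\bm t^T(\Sigma_{W_i}+\Sigma_{W_j})\bm t\le4\beta^2|\bm t|^2-\ip{\bm t}{\bm v_i-\bm v_j}^2. \nonumber
\end{align}
Taking $\bm t:=\bm m_i-\bm m_j$ and averaging, we have
\begin{align}
\label{pair}
\gamma\,\E K_{ij}^2+\E H_{ij}^2\le8\beta^2\rho^2,
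\end{align}
where $K_{ij}:=\ip{\bm m_i-\bm m_j}{\bm n_i-\bm n_j}$ and $H_{ij}:=\ip{\bm m_i-\bm m_j}{\bm v_i-\bm v_j}$. The constant $1$ and the functions $m_{ik}m_{jk}/M_{kk}$ of $(i,j)$, for those $k$ with $M_{kk}>0$, are orthonormal. The coefficients of $K_{ij}$ with respect to them are $2x$ and $-2x_k$, and $x_k=0$ when $M_{kk}=0$. Bessel's inequality gives $\E K_{ij}^2\ge4(x^2+\sum_kx_k^2)$, and the same argument applies to $H_{ij}$. Hence \eqref{pair} implies
\begin{align}
\label{quad_2}
\gamma\Bigl(x^2+\sum_kx_k^2\Bigr)+y^2+\sum_ky_k^2\le2\beta^2\rho^2.
\end{align}

We multiply \eqref{quad_1} by $2(d+1)\eps$ and \eqref{quad_2} by $(d+1)\alpha-2$, which is positive since $\eps<1/3$, and we add the results. The coefficient of $\sum_kx_k^2$ is $d-1-(3d-1)\eps\ge0$, and that of $\sum_ky_k^2$ is positive. We may therefore use $\sum_kx_k^2\ge x^2/d$ and $\sum_ky_k^2\ge y^2/d$. Collecting terms, we obtain
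\begin{align}
\frac{(d+1)(d-1)\alpha}{d}\,(x^2+y^2)\le2(d-1)\beta^2\rho^2. \nonumber
\end{align}
Since $x^2+y^2\ge\rho^4/2$, the lemma follows.
\end{proof}

The next two lemmas concern only real numbers.

\begin{lemma}
\label{lem_mult}
We have $\bar b(\eps)^2<2\eps/\gamma+1$, and there are $\lambda,\nu>0$ such that
\begin{align}
\label{mult}
\frac1{\alpha\lambda}+\frac1\nu\le1,\qquad\frac1{\gamma\lambda}+\frac1{\lambda+\nu}\le1,\qquad\beta^2(\lambda+\nu)=\bar b(\eps)^2.
\end{align}
\end{lemma}
\begin{proof}
For $\eps\le\eps_0$, let $\lambda:=(1+\omega)/\omega^2$ and $\nu:=(1+\omega)/\omega$. The first and third relations hold with equality. The second reduces to $\eps(1+\omega)\le\gamma\omega$, which is equivalent to $\eps\le\eps_0$.

For any $\eps$, let $\zeta>1$ solve $\zeta(\zeta-1)=\gamma/\beta^2$, and let $\lambda:=1/\zeta+1/\gamma$ and $\nu:=(\zeta-1)\lambda$. Substitution shows that the first two relations hold with equality, and that $\beta^2(\lambda+\nu)=2\eps/\gamma+1/\zeta$. For $\eps>\eps_0$, this number equals $\bar b(\eps)^2$. For $\eps\le\eps_0$, it is at least $\bar b(\eps)^2$, because the first relation and the Cauchy--Schwarz inequality give $\lambda+\nu\ge(1+1/\omega)^2$. In both cases $\bar b(\eps)^2<2\eps/\gamma+1$.
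\end{proof}

\begin{lemma}
\label{lem_scalar}
Assume \eqref{budget}, and let $\Phi:=\frac1\alpha\sum_{k=1}^dF(r_k,z_k)$.
\begin{enumerate}[(i)]
\item For all $\eps$, we have $\Phi\le\bar b(\eps)^2$.
\item If $\eps\le\frac3{10}$, then $\Phi\le\beta^2(1+1/\omega)^2$.
\item If $\eps\le\frac15$ and $d\ge5$, then $\Phi\le\beta^2\bigl(1+\sqrt{(d-1)/(d\alpha-\eps)}\bigr)^2$.
\end{enumerate}
\end{lemma}
The proof is deferred to Appendix~\ref{app_scalar}. Our last lemma contains everything we need about the estimator.

\begin{lemma}
\label{lem_T}
Let $R$ have finite support, and let $W$ be a probability measure with $\alpha W\le R$. Then $\bm n:=\bm m_W-T_\eps(R)$ satisfies
\begin{align}
\label{key}
\alpha|\bm n|^2\le\eps\,\|\Sigma_W+\bm n\bm n^T\|.
\end{align}
\end{lemma}
\begin{proof}
The matrix $C:=\Sigma_W+\bm n\bm n^T$ is the second moment matrix of $W$ about $T_\eps(R)$. Suppose that $R$ has an atom of mass at least $\alpha$. Then $W$ has mass at most $\eps/\alpha$ outside this atom. By the Cauchy--Schwarz inequality, $\ip{\bm e}{\bm n}^2\le\frac\eps\alpha\bm e^TC\bm e$ for every unit vector $\bm e$, which proves \eqref{key}.

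Otherwise, let $S$ be the minimizer in Definition~\ref{def_T}, let $s:=\|\Sigma_S\|>0$, and let $S_t:=(1-t)S+tW$ for $0\le t<1$. Since $\Sigma_{S_t}\preceq(1-t)\Sigma_S+tC$,
\begin{align}
J(S)\le J(S_t)\le\sum_{\bm x}R(\bm x)\log\frac{R(\bm x)}{S_t(\bm x)}+\eps\log\bigl((1-t)s+t\|C\|\bigr). \nonumber
\end{align}
The right side equals $J(S)$ at $t=0$, so its derivative there is nonnegative. This means that
\begin{align}
\label{stat_1}
\sum_{\bm x}\frac{R(\bm x)W(\bm x)}{S(\bm x)}\le\alpha+\frac{\eps\|C\|}{s}.
\end{align}
The Hammersley--Chapman--Robbins bound~\cite{hammersley,chapman} states that $\ip{\bm e}{\bm n}^2\le\bigl(\sum_{\bm x}W(\bm x)^2/S(\bm x)-1\bigr)\,\bm e^T\Sigma_S\bm e$ for every $\bm e$. Together with $R\ge\alpha W$, it gives
\begin{align}
\label{stat_2}
\sum_{\bm x}\frac{R(\bm x)W(\bm x)}{S(\bm x)}\ge\alpha\sum_{\bm x}\frac{W(\bm x)^2}{S(\bm x)}\ge\alpha+\frac{\alpha|\bm n|^2}{s}.
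\end{align}
Comparing \eqref{stat_1} with \eqref{stat_2} proves \eqref{key}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_1}}
\label{sec_th1}
\begin{proof}
We first prove the upper bounds. For each $R$, we must find a ball of the stated radius that contains the means of all admissible $P$. By the finite intersection property of compact balls, it suffices to do this for finitely many $P$. The center of the smallest ball containing a finite set is a convex combination of the points of the set on its boundary. We keep only these points and translate the center to the origin. It then remains to bound the radius $\rho$ of a centered family.

Lemma~\ref{lem_small} gives the upper bound in Item (a), since $\frac{d-1}{3d-1}$ equals $\frac15$ for $d=2$ and is at least $\frac14$ for $d\ge3$. Lemmas~\ref{lem_reduce}, \ref{lem_mult}, and~\ref{lem_scalar} give the upper bounds in Items (b)--(d). Here the assumption of Item (b) implies $d\ge5$. For Item (e), we have $\alpha P_i\le R$, so Lemma~\ref{lem_trace} applies with $W_i:=P_i$ and $\bm g_i:=\bm m_i$. In this case $\Gamma\preceq I+M\preceq(1+\rho^2)I$. Hence $\rho^4\le\beta^2(1+\rho^2)\rho^2$, that is, $\rho^2\le\eps/\gamma$.

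We next prove the lower bounds. In each case we construct a measure $R$ and admissible measures whose means have a common norm $\rho$ and sum to zero. The average squared distance from any point to these means is at least $\rho^2$, so the minimax bias is at least $\rho$.

\emph{Items (d) and (e).} We use the three-point pairs of~\cite{nishiyama} on a line in $\Reals^d$. Let $R$ have masses $(\eps,\gamma,\eps)$ at the points $(-a,0,a)$. The measures with masses $(2\eps,\gamma,0)$ and $(0,\gamma,2\eps)$ are at TV distance $\eps$ from $R$. If $a$ is chosen so that their variances are $1$, their means are $\mp\sqrt{2\eps/\gamma}$. For Item (e), we use $(\eps,\gamma,0)/\alpha$ and $(0,\gamma,\eps)/\alpha$ instead. With unit variances, their means are $\mp\sqrt{\eps/\gamma}$.

\emph{Item (a).} Let $\bm u_0,\dots,\bm u_d$ be the unit vectors of a regular simplex, so that
\begin{align}
\sum_i\bm u_i=0,\qquad\sum_i\bm u_i\bm u_i^T=\frac{d+1}{d}I,\qquad\ip{\bm u_i}{\bm u_j}=-\frac1d\quad(i\ne j). \nonumber
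\end{align}
Let $a^2:=d/((d+1)\eps)$. Let $R$ have mass $\eps$ at each point $-a\bm u_j$ and the remaining mass at the origin. We obtain $P_i$ from $R$ by moving the atom at $-a\bm u_i$ to $\frac{1+\eps}{1-\eps}a\bm u_i$. This modifies the example of~\cite{ghp}, where the atom is moved to $a\bm u_i$. The mean of $P_i$ is $\bm m_i=\frac{2\eps a}{\alpha}\bm u_i$, and its second moment matrix is
\begin{align}
I+\frac{4\eps^2a^2}{\alpha^2}\bm u_i\bm u_i^T=I+\bm m_i\bm m_i^T. \nonumber
\end{align}
Thus $\Sigma_{P_i}=I$, and $|\bm m_i|$ is the right side of \eqref{th_a}.

\emph{Items (b) and (c).} We prove the lower bound in \eqref{th_b} for all $d\ge2$ and $\frac1{d+1}\le\eps<\frac12$. Let $L$ equal $\ell$ or $\ell+1$ with probabilities $1-\delta$ and $\delta$, and note that $1\le L\le d$. Given $L$, let $\mathcal J$ be a uniformly random subset of $\{0,\dots,d\}$ of size $L$. Let $R$ be the law of
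\begin{align}
\bm Z:=-\frac{\tau d}{L}\sum_{j\in\mathcal J}\bm u_j,\qquad\tau:=\beta\sqrt{\frac{d-1}{d\alpha-\eps+\theta}}. \nonumber
\end{align}
The event $\{i\notin\mathcal J\}$ has probability $\alpha$. Let $W_i$ be the law of $\bm Z$ given this event, so that $\alpha W_i\le R$. On this event $\ip{\bm u_i}{\bm Z}=\tau$, and by symmetry $W_i$ has mean $\tau\bm u_i$.

Let $\bm e$ be a unit vector orthogonal to $\bm u_i$. The $d$ numbers $\ip{\bm e}{\bm u_j}$, $j\ne i$, have sum $0$ and sum of squares $(d+1)/d$. The sum of $L$ of them, drawn without replacement, therefore has second moment $\frac{(d+1)L(d-L)}{d^2(d-1)}$. Given $L$, the event $\{i\notin\mathcal J\}$ has probability $\frac{d+1-L}{d+1}$. Hence
\begin{align}
\alpha\,\bm e^T\Sigma_{W_i}\bm e=\frac{\tau^2}{d-1}\,\E_L\Bigl[\frac{(d+1-L)(d-L)}{L}\Bigr]=\frac{\tau^2}{d-1}\cdot\frac{d\alpha-\eps+\theta}{\beta^2}=1, \nonumber
\end{align}
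where we used $\E_L[L]=(d+1)\eps$ and $\E_L[L]\,\E_L[1/L]=1+\frac{\delta(1-\delta)}{\ell(\ell+1)}$. It follows that $\alpha\Sigma_{W_i}=I-\bm u_i\bm u_i^T$.

Let $P_i$ be the sum of $\alpha W_i$ and an atom of mass $\eps$ at $(\tau+\beta/\eps)\bm u_i$. Then $\TV(P_i,R)\le\eps$, $\Sigma_{P_i}=I$, and $\bm m_i=(\tau+\beta)\bm u_i$. This proves the lower bound in \eqref{th_b}. For fixed $\eps$, we have $\theta=O(1/d)$ as $d\to\infty$. This gives the last statement of Item (b), and it shows that $\tau\to\beta/\omega$, which completes the proof of Item (c).
\end{proof}

\subsection{Proof of Theorem~\ref{th_2}}
\label{sec_th2}
\begin{proof}
Let $\sigma^2:=\|\Sigma_P\|$. For Item (a), Lemma~\ref{lem_T} with $W:=P$ gives $\alpha|\bm n|^2\le\eps(\sigma^2+|\bm n|^2)$, that is, $|\bm n|^2\le\sigma^2\eps/\gamma$.

For Item (b), take $W$ and $\bm v$ from Lemma~\ref{lem_split}, so that $\bm m_P-T_\eps(R)=\bm n+\bm v$. Let $\bm e$ be a unit eigenvector for the largest eigenvalue of $\Sigma_W+\bm n\bm n^T$. Write $\bm n=n_0\bm e+\bm n'$ and $\bm v=v_0\bm e+\bm v'$, with $\bm n'$ and $\bm v'$ orthogonal to $\bm e$. From \eqref{key} and \eqref{split}, we obtain
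\begin{align}
\gamma n_0^2+v_0^2+\alpha|\bm n'|^2\le\beta^2\sigma^2,\qquad v_0^2+|\bm v'|^2\le\beta^2\sigma^2. \nonumber
\end{align}
By \eqref{mult} and the Cauchy--Schwarz inequality,
\begin{align}
|\bm n+\bm v|^2=(n_0+v_0)^2+|\bm n'+\bm v'|^2&\le\gamma\lambda n_0^2+(\lambda+\nu)v_0^2+\alpha\lambda|\bm n'|^2+\nu|\bm v'|^2\nonumber\\
&\le(\lambda+\nu)\beta^2\sigma^2=\bar b(\eps)^2\sigma^2. \nonumber
\end{align}
The optimality statements follow from Items (c) and (e) of Theorem~\ref{th_1}, whose lower bounds use only measures with finite support.
\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem_scalar}}
\label{app_scalar}
\begin{proof}
For $X,Y>0$, $0\le r<1$, and $0\le z\le1$, the Cauchy--Schwarz inequality shows that
\begin{align}
\label{cs}
\frac{r}{(1-r)X}+\frac\eps Y\le1\quad\Longrightarrow\quad F(r,z)\le X(1-z)+Yz.
\end{align}
For $\mu,\kappa>0$, let $\psi(r):=\frac1{\mu(1-r)}+\frac{\eps}{\mu r+\kappa}$, which is convex on $[0,1)$. Taking $X=\mu r$ and $Y=\mu r+\kappa$, we have
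\begin{align}
\label{linear}
\psi(r)\le1\quad\Longrightarrow\quad F(r,z)\le\mu r+\kappa z.
\end{align}
This also holds at $r=0$, since $F(0,z)=\eps z$ and $\psi(0)\le1$ implies $\eps\le\kappa$.

\emph{Item (i).} Let $\mu:=\alpha\lambda$ and $\kappa:=\eps\nu$, with $\lambda,\nu$ from Lemma~\ref{lem_mult}. The first two relations in \eqref{mult} say that $\psi(0)\le1$ and $\psi(\beta^2)\le1$. By convexity, \eqref{linear} applies to every $r_k$. Summing gives $\alpha\Phi\le\mu\beta^2+\kappa=\alpha\bar b(\eps)^2$.

\emph{Item (ii).} By Item (i), we may assume $\eps_0<\eps\le3/10$. Then $5/6<\omega<7/8$ and $\beta^2\le3/7$. We must show that $\alpha\Phi\le\beta^2(1+\omega)^2$. For $p>\sqrt\eps$, the choice $\mu=1+p$ and $\kappa=\eps(1+1/p)$ gives $\psi(0)=\psi(\bar r_p)=1$, where $\bar r_p:=(p-\eps/p)/(1+p)$. Hence
\begin{align}
\label{p_bound}
F(r,z)\le(1+p)r+\eps(1+1/p)z\qquad\text{for }0\le r\le\bar r_p.
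\end{align}
If $r_k\le\bar r_\omega$ for all $k$, then summing \eqref{p_bound} with $p=\omega$ proves the claim.

Otherwise, we may assume $r_1>\bar r_\omega$. Since $\bar r_\omega/\beta^2=\frac\gamma\eps\cdot\frac{\omega}{1+\omega}>\frac43\cdot\frac5{11}>\frac35$, we have $r_1=s\beta^2$ with $\frac35<s\le1$. Let $c:=\frac83(1-s)\in[0,\frac{16}{15}]$. Since $\bar r_{5/3}>\frac12>\beta^2$, we can use \eqref{p_bound} with $p=5/3$ to obtain
\begin{align}
\sum_{k\ge2}F(r_k,z_k)\le c\beta^2+\frac85\eps(1-z_1). \nonumber
\end{align}
It therefore suffices to verify the condition in \eqref{cs} for $r=r_1$, $Y:=\beta^2((1+\omega)^2-c)$, and $X:=Y-\frac85\eps$. From $\omega>5/6$, we have
\begin{align}
X/\beta^2=1+2\omega-\tfrac35\omega^2-c\ge\tfrac94-c=\tfrac83s-\tfrac5{12}>0. \nonumber
\end{align}
The expression $Y/\eps=1+2/\omega+(1-c)/\omega^2$ is increasing in $1/\omega$ on $[\frac87,\frac65]$, so $Y/\eps\ge(225-64c)/49$. Thus
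\begin{align}
\frac{r_1}{(1-r_1)X}+\frac\eps Y\le\frac{s}{(1-\frac37s)(\frac83s-\frac5{12})}+\frac{49}{225-64c}. \nonumber
\end{align}
The first term on the right is a positive combination of the reciprocals of its two linear factors. Hence the right side is convex in $s\in[\frac35,1]$. Its values at the endpoints are $\frac{630}{923}+\frac{735}{2351}<1$ and $\frac{224}{225}<1$, which proves Item (ii).

\emph{Item (iii).} Let $q:=d\alpha-\eps$, $p:=\sqrt{q/(d-1)}$, and $r_0:=\beta^2/d$, so that $r_0/(1-r_0)=\eps/q$. Define
\begin{gather}
X_0:=\frac{\eps(1+p)}{q},\qquad Y_0:=\frac{\eps(1+p)}{p},\qquad\mu:=\frac{(1+p)(d-1)}{d(1-r_0)^2},\nonumber\\
X(r):=X_0+\mu(r-r_0),\qquad Y(r):=Y_0+\mu(r-r_0),\qquad G(r):=\frac{r}{(1-r)X(r)}+\frac{\eps}{Y(r)}.\nonumber
\end{gather}
Then $G(r_0)=\frac1{1+p}+\frac p{1+p}=1$ and
\begin{align}
X_0\,G'(r_0)=\frac1{(1-r_0)^2}-\frac{\mu}{1+p}\Bigl(1+\frac{p^2}{q}\Bigr)=0. \nonumber
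\end{align}
The function $(1-r)XY(1-G)=(1-r)X(Y-\eps)-rY$ is a cubic polynomial with leading coefficient $-\mu^2$ and a double root at $r_0$. It therefore equals $\mu^2(r-r_0)^2(r_*-r)$ for some $r_*$. Evaluating at $r=0$ and using $\mu r_0=X_0(d-1)/(d-\beta^2)$, we find
\begin{align}
\label{root}
r_*=\frac{X(0)}{\mu r_0}\cdot\frac{Y(0)-\eps}{\mu r_0}=\frac{1-\beta^2}{d-1}\cdot\Bigl(\frac{p(d-\beta^2)}{1+p}-1\Bigr),
\end{align}
where the two factors correspond in order.

Since $\eps\le1/5$, we have $\beta^2\le1/4$ and $p^2\ge\frac{4d-1}{5(d-1)}$. Thus $p>0.97$ for $d=5$, and $p>0.89$ for $d\ge6$. In both cases $\frac p{1+p}(d-\frac14)\ge\frac{d+2}{3}$. Both factors in \eqref{root} are then positive, so $X(r),Y(r)>0$ for $r\ge0$, and $r_*\ge\frac34\cdot\frac13\ge\beta^2$. Consequently, $G\le1$ on $[0,\beta^2]$. We also have $Y_0\ge X_0$, because $q/p=p(d-1)\ge1$. By \eqref{cs} and \eqref{budget},
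\begin{align}
\alpha\Phi\le\sum_{k=1}^d\bigl(X_0+\mu(r_k-r_0)+(Y_0-X_0)z_k\bigr)\le(d-1)X_0+Y_0=\eps\Bigl(1+\frac1p\Bigr)^2. \nonumber
\end{align}
This proves Item (iii).
\end{proof}

\section{Convexity of \eqref{objective} and Existence of a Minimizer}
\label{app_exist}
Let $R$ have masses $0<R_i<\alpha$ at distinct points $\bm x_1,\dots,\bm x_N$, and write $S_i:=S(\bm x_i)$. We use the identity $\Sigma_S=\sum_{i<j}S_iS_j(\bm x_i-\bm x_j)(\bm x_i-\bm x_j)^T$. Substituting $S_i=e^{t_i}/\sum_je^{t_j}$ shows that $J(S)$ equals, up to an additive constant,
\begin{align}
-\sum_iR_it_i+\gamma\log\sum_ie^{t_i}+\eps\max_{|\bm e|=1}\log\sum_{i<j}e^{t_i+t_j}\ip{\bm e}{\bm x_i-\bm x_j}^2. \nonumber
\end{align}
Each of the three terms is convex in $(t_1,\dots,t_N)$.

For existence, fix $S$ and number the points so that $S_1\ge S_2\ge\dots\ge S_N$. The identity above gives $\|\Sigma_S\|\ge cS_2$, where $c:=\min_{i\ne j}|\bm x_i-\bm x_j|^2/N$. Let $U:=\sum_{i\ge2}R_i\log(1/S_i)$, so that $U\ge(1-R_1)\log(1/S_2)$. Then
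\begin{align}
J(S)\ge\sum_iR_i\log R_i+\eps\log c+\Bigl(1-\frac{\eps}{1-\max_iR_i}\Bigr)U. \nonumber
\end{align}
The coefficient of $U$ is positive, and $U\to\infty$ as $\min_iS_i\to0$. Since $J$ is continuous on the open simplex, it attains its minimum.

\end{document}
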